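# SLAG: Lazy Aggregation with Near-Optimal Communication for Every Loss Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Error feedback and lazy aggregation find an $\varepsilon$-stationary point of a smooth nonconvex sum in $O(\varepsilon^{-2})$ rounds. Their general guarantees still let each worker send as much as in gradient descent, namely order $d\varepsilon^{-2}$ numbers. We determine how much a worker must send in high dimension, separately for every loss function. The answer is $d$ times a geometric quantity that we call the *span dimension* of the loss. It is attained by one deterministic lazy method, SLAG, which needs no structural knowledge and keeps the round complexity of gradient descent. Up to a logarithmic factor in $\varepsilon$, no randomized protocol does better in the worst case over the rest of the objective, even if it is told the loss up to a rotation. As consequences, the optimal communication is $\widetilde\Theta(d\varepsilon^{-4/3})$ bits for generalized linear models and $\widetilde\Theta(d\varepsilon^{-1})$ bits for least squares, in the presence of an arbitrary smooth nonconvex term.

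## 1 Introduction

### 1.1 The problem

We consider

$$\min_{x\in\mathbb R^d,\ z\in\mathbb R^{d'}}\Big[F(x,z):=f_0(x,z)+\frac1n\sum_{i=1}^n f_i(x)\Big].\tag{1}$$

Worker $i$ holds the loss $f_i$. The server evaluates $f_0$, which may be a regularizer, a loss on its own data, or the losses of participants whose traffic is not being measured. The block $z$ contains any parameters on which the workers' losses do not depend. Taking $f_0=0$ and $d'=0$ gives the usual distributed problem.

Write $X=(x,z)$. Starting from $X^0=0$, we seek a point with $\|\nabla F(X)\|\le\varepsilon$, and we count the bits sent by the workers.

### 1.2 Gradient descent with evolving compressors

In compressed gradient descent, the server replaces $\nabla f_i(x^t)$ by an estimate $g_i^t$ that is cheap to communicate. The three point compressors (3PC) of Richtárik et al. (2022) form this estimate from the current gradient, the previous gradient and the previous estimate. The framework contains the error feedback method EF21 (Richtárik et al., 2021), the lazy method LAG (Chen et al., 2018), and their combination CLAG. Each needs $O(\varepsilon^{-2})$ rounds.

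These results show that a compressor can adapt to the trajectory without harming convergence. We ask how much communication such adaptation can save.

## 2 Motivation and Background

### 2.1 How often must a lazy worker upload?

A lazy worker uploads only when its gradient has moved far from the server's estimate. Richtárik et al. (2022) point out that the frequency of this event is not understood. Chen et al. (2018) obtain savings for workers with small smoothness constants, but these do not change the dependence on $\varepsilon$.

The usual trigger can be wasteful. Let $f_i(x)=\frac12\langle a,x\rangle^2$, and let the iterates move along $a$ at constant speed. The LAG rule of Richtárik et al. (2022) with parameter $\zeta$ fires every $\lfloor\sqrt\zeta\rfloor+1$ rounds. Yet all its uploads are multiples of one vector. This suggests counting the new *directions* that the gradient takes.

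### 2.2 Compressors that use structure

Reusing old directions is a known idea. Azam et al. (2022) send a projection coefficient on the last uploaded gradient. Edin et al. (2024) fit a linear predictor to past gradients and send the residual when it is large. Our trigger is of this kind, and resembles the dictionary test of Engel et al. (2004). Our contribution is its complexity theory.

Other methods rely on specified structure. Examples include smoothness matrices (Safaryan et al., 2021), data subspaces (Qian et al., 2022), and a small Hessian trace of the whole objective (Yue et al., 2023). For matrix games, Karmarkar et al. (2025) use a related dichotomy: each step either makes progress or reveals a significant part of the matrix.

### 2.3 Lower bounds

Lower bounds for compressed nonconvex optimization, such as those of Huang et al. (2022) and Tyurin (2026), choose worst-case losses. They also choose the compressor or restrict the algorithm. They do not say what is possible for a given loss.

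We fix the workers' loss up to a rotation and take the worst case only over that rotation and $f_0$. This follows the spirit of order-oblivious instance optimality (Afshani et al., 2017) and universal optimality (Haeupler et al., 2021).

## 3 Summary of Contributions

Let $T:=L\Delta/\varepsilon^2$, where $L$ is the smoothness constant and $\Delta$ bounds the initial gap.

- **A complexity measure for one loss.** The span dimension $\kappa_h$ counts how often $\nabla h$ can leave the span of what has already been seen along a short path.

- **One method for all losses.** SLAG takes at most $9T$ rounds. Worker $i$ makes at most $\kappa_{f_i}$ uploads of $O(d)$ bits, and otherwise sends short messages (Theorem 5.2).

- **A matching lower bound for every loss.** Every protocol needs $\Omega(d\kappa_h)$ bits, after a logarithmic change of accuracy (Theorem 5.4). The protocol may use randomness, arbitrary messages, a free downlink, and unlimited computation at the workers. This is the main result.

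- **Polynomial savings for standard models.** We compute the span dimension for two common classes (Table 1). The upper bound for generalized linear models covers logistic regression with a nonconvex regularizer, the benchmark used for CLAG.

**Table 1.** Communication of one worker for $d\ge T$, with features of norm at most one. Constants and the initial upload are omitted.

| Worker's loss | 3PC guarantee for EF21, LAG, CLAG (numbers) | SLAG (bits) | Every protocol (bits) |
|---|---|---|---|
| Least squares | $dT$ | $dT^{1/2}$ | $dT^{1/2}/\log^{3/4}T$ |
| Generalized linear | $dT$ | $dT^{2/3}$ | $dT^{2/3}/\log T$ |
| A given loss $h$ | $dT$ | $d+d\,\kappa_h(\varepsilon,\frac\Delta\varepsilon)$ | $d\,\kappa_h\big(\varepsilon,\frac{\Delta}{\varepsilon\log^{3/2}T}\big)$ |

## 4 Lazy Aggregation in a Growing Subspace

### 4.1 The span dimension

**Definition 4.1.** Let $h:\mathbb R^d\to\mathbb R$ be differentiable and let $\theta,\ell>0$. A *$(\theta,\ell)$-witness of size $k$* consists of points $p_0=0,p_1,\dots,p_k$ and vectors $v_0,\dots,v_k$ such that:

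1. $\sum_{j=1}^k\|p_j-p_{j-1}\|\le\ell$;
2. $\|v_j-\nabla h(p_j)\|\le\theta/10$ for $0\le j\le k$;
3. $\operatorname{dist}(v_j,V_j)\ge\theta$ for $1\le j\le k$, where
$$V_j:=\operatorname{span}\{p_1,\dots,p_j,v_0,\dots,v_{j-1}\}.$$

The *span dimension* $\kappa_h(\theta,\ell)$ is the largest size of a witness.

The span dimension is at most $d$, nondecreasing in $\ell$, and invariant under rotations of $h$. It is similar in form to the eluder dimension (Russo and Van Roy, 2013).

### 4.2 The method

Let $P_V$ denote orthogonal projection onto a subspace $V$. If $\dim V=m\ge1$, let $Q_V$ round the coordinates of a vector in $V$ to the nearest multiples of $\theta/(5\sqrt m)$, in an agreed orthonormal basis. Its error is at most $\theta/10$. On the zero subspace, $Q_V=0$.

**Algorithm 1: SLAG (span-triggered lazy aggregation).**

Set $\theta=\varepsilon/8$ and $\gamma=\varepsilon/(4L)$. Each worker sends an initial $g_i^0$ with $\|g_i^0-\nabla f_i(0)\|\le\theta/10$. Both sides set $W_i=\operatorname{span}\{g_i^0\}$. For $t=0,1,\dots$:

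1. The server forms $g^t=\nabla f_0(X^t)+(\frac1n\sum_i g_i^t,\,0)$. If $\|g^t\|\le0.85\varepsilon$, it returns $X^t$.
2. Otherwise it sets $X^{t+1}=X^t-\gamma g^t/\|g^t\|$ and broadcasts $x^{t+1}$.
3. Worker $i$ computes $u=\nabla f_i(x^{t+1})$ and $V=W_i+\operatorname{span}\{x^{t+1}\}$.
   - **Upload.** If $\operatorname{dist}(u,V)>1.1\theta$, set
   $$g_i^{t+1}=g_i^t+Q_{\mathbb R^d}(u-g_i^t),\qquad W_i\leftarrow V+\operatorname{span}\{g_i^{t+1}\}.$$
   - **Short message.** Otherwise, set
   $$g_i^{t+1}=P_Vg_i^t+Q_V\big(P_V(u-g_i^t)\big).$$
4. The worker sends one flag bit and the rounded coordinates. The server makes the same update.

The initial upload takes $O(d\log(2+\|\nabla f_i(0)\|/\varepsilon))$ bits. We leave it out of all upper bounds below.

### 4.3 Connection with three point compressors

An upload is an EF21 update. Thus SLAG has the form of CLAG, with a growing subspace added to its state. We will show that

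$$\|g_i^{t+1}-\nabla f_i(x^{t+1})\|^2\le0.36\,L^2\|X^{t+1}-X^t\|^2.$$

This is the key inequality of the 3PC analysis, with constant parameters.

## 5 Theory

### 5.1 Assumptions

A function is $L$-smooth if its gradient is $L$-Lipschitz.

**Assumption 5.1.** The functions $f_0,\dots,f_n$ are $L$-smooth, and $F(0)-\inf F\le\Delta$.

### 5.2 Communication of SLAG

**Theorem 5.2.** Under Assumption 5.1, SLAG returns an $\varepsilon$-stationary point after at most $9T$ rounds. Worker $i$ makes at most

$$k_i:=\kappa_{f_i}(\varepsilon/8,\ 3\Delta/\varepsilon)$$

uploads and sends $O(dk_i+T(k_i+1))$ bits.

### 5.3 A lower bound for every loss

**Definition 5.3.** In a *protocol*, each worker knows its whole loss and has unlimited computational power. Randomness is shared, and messages from the server are free. The server may interleave two actions:

- query the value and gradient of $f_0$ at any point, at most $M$ times;
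- request one bit from a worker of its choice, at most $B$ times.

Its output counts as its last query.

Let $\mathrm{Opt}_h(\varepsilon)$ be the least $B$ with the following property. For every $d'$, some protocol returns an $\varepsilon$-stationary point with probability at least $1/2$ on every problem that satisfies Assumption 5.1 and has

$$f_1(x)=\dots=f_n(x)=h(O^\top x)$$

for an orthogonal matrix $O$. The protocol may depend on $h$.

**Theorem 5.4.** There are absolute constants $c_0,C_0>0$ for which the following holds. Let $d\ge16$, $T\ge2$ and $M\le e^{d/16}$. For every $c_0L$-smooth $h$ and every $\theta\in[C_0\varepsilon,\ c_0\sqrt{L\Delta}]$,

$$\mathrm{Opt}_h(\varepsilon)\ \ge\ \frac d{60}\,\kappa_h\Big(\theta,\ \frac{c_0\Delta}{\varepsilon\log^{3/2}T}\Big).$$

The hard problems have $d'\le\operatorname{poly}(T)\log(2M)$.

The proof turns a witness into a server term. This term draws $x$ past the witness points in order and places a lock at each one. Opening the lock requires knowing the new direction of the gradient. The difficulty is to offset the variation of $h$ along the way without revealing that direction. We do this by subtracting a partial minimum of the objective, which is the same for all rotations.

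**Corollary 5.5.** There is an absolute constant $C$ for which the following holds. Let $d\ge T$, let $T$ be sufficiently large, and let $M\le e^{d/16}$. Run SLAG with accuracy $\varepsilon'=C\varepsilon\log^{3/2}T$. Every worker whose loss is a rotation of a $c_0L$-smooth function $h$ sends

$$O(\mathrm{Opt}_h(\varepsilon)+d)$$

bits, whatever the other losses are.

*Proof.* Apply Theorem 5.2 with accuracy $\varepsilon'$, and Theorem 5.4 with $\theta=\varepsilon'/8$. For large $C$ and then large $T$, this $\theta$ is admissible, and $3\Delta/\varepsilon'\le c_0\Delta/(\varepsilon\log^{3/2}T)$. ∎

### 5.4 Generalized linear models

A *generalized linear* loss has the form

$$h(x)=\frac1m\sum_{s=1}^m\phi_s(\langle a_s,x\rangle),$$

where $\|a_s\|\le1$ and each $\phi_s$ is $1$-smooth. The number of samples $m$ is unrestricted. *Least squares* is the case $\phi_s(t)=\frac12(t-b_s)^2$.

**Lemma 5.6.** Let $d\ge\ell/\theta\ge4$. The largest value of $\kappa_h(\theta,\ell)$ is

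- $\Theta((\ell/\theta)^{2/3})$ over generalized linear losses;
- $\Theta((\ell/\theta)^{1/2})$ over least squares losses.

Substituting this into Theorems 5.2 and 5.4 gives the first two rows of Table 1.

**Corollary 5.7.** Let $L\ge1/c_0$ be a constant, let $d\ge T$, and let $T$ be sufficiently large. Then each SLAG worker sends $O(dT^{2/3})$ bits on generalized linear losses and $O(dT^{1/2})$ bits on least squares losses. Every protocol with $M\le e^{d/16}$ needs, respectively,

$$\Omega(dT^{2/3}/\log T)\qquad\text{and}\qquad\Omega(dT^{1/2}/\log^{3/4}T)$$

bits on these classes.

### 5.5 Commentary

**The number of workers.** The upper bounds are per worker, while the lower bound is on the total. They match for every fixed $n$. They also match for all $n$ among methods whose workers run the same deterministic mechanism, since identical losses then produce identical messages. This includes LAG, and EF21 and CLAG with Top-$K$. Randomized methods can share the load (Gorbunov et al., 2021), and we do not determine the optimal dependence on $n$.

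**The server term.** The lower bound uses a worst-case $f_0$, accessed through queries and chosen with knowledge of the workers' loss. It does not apply to a fixed public regularizer. However, $f_0$ can be assigned to other workers. Applying Theorem 5.4 to $h/n$ then bounds the bits of one worker in a problem with no server term, even if all the others communicate their gradients for free.

**Rotations.** A competitor may know everything about the loss except its orientation. Structure tied to a known basis, such as sparse features, can reduce the cost of a direction below $d$ bits.

# APPENDIX

## A Examples of Span Dimensions

Throughout, $r_j:=v_j-P_{V_j}v_j$ denotes the residual of a witness. Thus $\|r_j\|\ge\theta$, and the residuals are mutually orthogonal.

### A.1 A spectral bound

Let $\|\cdot\|_{S_q}$ denote the Schatten (quasi-)norm. We use three standard facts (Bhatia, 1997):

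- the $\ell_q$ (quasi-)norm of the eigenvalues of a square matrix is at most its $S_q$ (quasi-)norm;
- $\|\cdot\|_{S_q}^{\min\{q,1\}}$ is subadditive;
- $\|AZ\|_{S_q}\le\|A\|_{S_p}\|Z\|_{S_2}$ when $1/q=1/p+1/2$.

The triangular-matrix argument below is familiar from greedy reduced bases (DeVore et al., 2013).

**Lemma A.1.** Suppose there is a matrix $A$ such that every difference $\nabla h(x)-\nabla h(y)$ equals $A\xi$ for some $\xi$ with $\|\xi\|\le\|x-y\|$. Then, for every $p>0$,

$$\kappa_h(\theta,\ell)^{1+1/p}\le C_p\|A\|_{S_p}\,\ell/\theta,$$

where $C_p$ depends only on $p$.

*Proof.* Take a witness of size $k\ge1$. The set $J$ of indices with $\|p_j-p_{j-1}\|\le2\ell/k$ has size $m\ge k/2$. Let $U$ have columns $r_j/\|r_j\|$ for $j\in J$, and put

$$Y=U^\top[v_j-v_{j-1}]_{j\in J}.$$

This matrix is triangular with diagonal entries at least $\theta$. Hence $\|Y\|_{S_q}\ge m^{1/q}\theta$, where $1/q=1/p+1/2$.

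We can also write $Y=U^\top AZ+E$, where the columns of $Z$ have norm at most $2\ell/k$ and those of $E$ have norm at most $\theta/5$. Since $q\le2$,

$$\|E\|_{S_q}\le m^{1/q-1/2}\|E\|_{S_2}\le m^{1/q}\theta/5.$$

Subadditivity now gives

$$c_pm^{1/q}\theta\le\|U^\top AZ\|_{S_q}\le\|A\|_{S_p}\sqrt m\,\frac{2\ell}k$$

for some $c_p>0$. Rearranging proves the claim. ∎

### A.2 Proof of Lemma 5.6

**Upper bounds.** For a generalized linear loss, use Lemma A.1 with $p=2$ and $A=[a_1,\dots,a_m]/\sqrt m$. Then $\|A\|_{S_2}\le1$, and we can take

$$\xi_s=\frac{\phi_s'(\langle a_s,x\rangle)-\phi_s'(\langle a_s,y\rangle)}{\sqrt m}.$$

For least squares, use $p=1$ and $A=\nabla^2h$, whose trace is at most one.

Both lower bounds use $k$ samples and $v_j=\nabla h(p_j)$.

**Least squares.** Take $a_s=(e_s+e_{k+s})/\sqrt2$, $b_s=0$, and $p_j=\frac\ell k(e_1+\dots+e_j)$. Then $e_{k+j}\perp V_j$ and $\langle e_{k+j},v_j\rangle=\ell/(2k^2)$. This is a witness whenever $2k^2\le\ell/\theta$.

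**Generalized linear losses.** Let $k$ be a power of two. Let $H$ be a $k\times k$ Hadamard matrix whose first column is all ones. Regard its columns $H_j$ as vectors in the span of $e_1,\dots,e_k$, and let $e_0$ be another basis vector.

Take $a_s=(e_0+e_s)/\sqrt2$ and $p_j=(j\ell/k)e_0$. Put $b=\ell/(k\sqrt2)$. Define $\phi_s$ by $\phi_s'(0)=0$ and

$$\phi_s''=(1+H_{sj})/2\quad\text{on }((j-1)b,\,jb),$$

with $\phi_s''=0$ elsewhere.

The component of $v_j-v_{j-1}$ orthogonal to $e_0$ is $\frac{\ell}{4k^2}(H_1+H_j)$. Hence $H_j\perp V_j$ and $\operatorname{dist}(v_j,V_j)\ge\ell/(4k^{3/2})$. This is a witness whenever $4k^{3/2}\le\ell/\theta$. ∎

## B Proof of Theorem 5.2

**Error.** An upload has error at most $0.1\theta$. A short message differs from $P_Vu$ by at most $0.1\theta$. Therefore, at all times,

$$\|g_i^t-\nabla f_i(x^t)\|\le1.2\theta=0.15\varepsilon=0.6L\gamma.$$

In particular, the returned point is $\varepsilon$-stationary.

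**Rounds.** If the method does not stop, then $\langle\nabla F(X^t),g^t/\|g^t\|\rangle\ge0.7\varepsilon$. Since $F$ is $2L$-smooth,

$$F(X^{t+1})\le F(X^t)-0.7\gamma\varepsilon+L\gamma^2=F(X^t)-0.45\gamma\varepsilon.$$

So there are at most $9T$ steps, of total length at most $3\Delta/\varepsilon$.

**Uploads.** Let $p_j$ be the points at which worker $i$ uploads, and let $v_j$ be the resulting estimates, with $v_0=g_i^0$. The subspace used by the trigger at upload $j$ is exactly $V_j$. Thus

$$\operatorname{dist}(v_j,V_j)\ge1.1\theta-0.1\theta=\theta.$$

These pairs form a $(\theta,3\Delta/\varepsilon)$-witness, so there are at most $k_i$ uploads.

**Bits.** Every vector being rounded has norm at most $1.2\theta+L\gamma=3.2\theta$. In dimension $m$, the transmitted integer vector therefore has Euclidean norm at most $16.5\sqrt m$, and hence $\ell_1$ norm at most $16.5m$. Signed unary coding takes at most $19m$ bits. Uploads have $m=d$, and short messages have $m\le2k_i+2$. Adding the flag bits completes the proof. ∎

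## C Proof of Theorem 5.4

We use the randomly rotated chain and soft projection of Carmon et al. (2020), together with a smooth progress indicator of the kind used by Arjevani et al. (2023). The new step is to couple the chain to an arbitrary given loss.

The letter $C$ denotes absolute constants that may change between lines. We fix a large constant $C_1$ first. We then fix a large constant $C_2\ge12$ and a small constant $c_1\le1/4$ in Lemma C.2.

Until Section C.4, assume that $h$ is $\frac1{20}$-smooth and has a $(\theta,\ell)$-witness of size $k\ge1$, with $\theta\ge C_2$.

### C.1 Anchors

Put $r_0=0$. For $0\le j\le k$, define

$$y_j=p_j-r_j,\qquad q_j=y_j+v_j,\qquad x_j=\arg\min_x\Big\{h(x)+\tfrac12\|x-q_j\|^2\Big\}.$$

We have $q_0\in V_1$. For $j\ge1$, we have $q_j\in V_j$ and $y_j\in V_{j+1}$, where $V_{k+1}:=V_k+\operatorname{span}\{v_k\}$.

The function minimized by $x_j$ is $\frac{19}{20}$-strongly convex. Its gradient at $y_j$ is $\nabla h(y_j)-v_j$, of norm at most $\|r_j\|/20+\theta/10$. Hence

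$$\|x_j-y_j\|\le\|r_j\|/6\quad(j\ge1),\qquad \|x_j-x_i\|\le2\|q_j-q_i\|.\tag{2}$$

Next,

$$\theta\le\|r_j\|\le\|v_j-v_{j-1}\|\le\tfrac1{20}\|p_j-p_{j-1}\|+\theta/5.$$

It follows that $\|v_j-v_{j-1}\|\le\|p_j-p_{j-1}\|/16$ and $k\le\ell/16$. Consequently, the numbers

$$s_0=0,\qquad s_j=s_{j-1}+\|q_j-q_{j-1}\|+1$$

satisfy $s_k\le2\ell$.

Let $\Lambda$ be the least integer with $2^\Lambda>2\ell$. For $0\le b\le\Lambda$, let $a_b(j)$ be the least $i$ such that

$$\lfloor s_i/2^b\rfloor=\lfloor s_j/2^b\rfloor.$$

Then $a_0(j)=j$ and $a_\Lambda(j)=0$.

A *switch of level $b<\Lambda$* is a pair $(b,i)$ with $i\ge1$ and $a_b(i)=i$. There are at most $2^{\Lambda-b}$ switches of level $b$. For each, put $c_{b,i}=q_i-q_{a_{b+1}(i)}$, and also put $c_{b,0}=0$. Then

$$c_{b,i}\in V_i,\qquad\|c_{b,i}\|\le2^{b+1},\qquad q_j=q_0+\sum_{b<\Lambda}c_{b,a_b(j)}.\tag{3}$$

### C.2 The construction

Fix a nondecreasing $C^\infty$ function $\sigma$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and lies strictly between them elsewhere. All its derivatives vanish wherever its value is $0$ or $1$. Define

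$$\chi(t)=\int_0^t\big(1-\sigma(|\tau|-1)\big)\,d\tau.$$

Thus $\chi(t)=t$ on $[-1,1]$, $|\chi|\le2$, and $0\le\chi'\le1$.

**Links.** For $j=1,\dots,k$ in turn, list all switches $(b,j)$, followed by one *lock*. Call the entries of this list *links*, and number them $\nu=1,\dots,N$. Let $\nu(j)$ be the position of lock $j$.

Link $\nu$ has a real variable $w_\nu$ and a length $\lambda_\nu$. A lock has length $1$. A switch of level $b$ has length $2^{b+1}\sqrt\Lambda$. Hence

$$N\le9\ell,\qquad\sum_\nu\lambda_\nu\le9\ell\Lambda^{3/2}.\tag{4}$$

Call link $\nu$ *finished* if $w_\nu\ge3\lambda_\nu+1$.

**Moving the anchor.** For a switch $\nu=(b,i)$, put $A_b=C_1\Lambda4^b$ and

$$B_\nu(x)=A_b\,\chi\big(\langle c_{b,i},x-x_i\rangle/A_b\big),$$

$$\pi_\nu(w)=\sigma\Big(\frac{w_\nu}{\lambda_\nu}-2\Big)\Bigg[1-\sigma\Bigg(\sum_{\substack{\mu>\nu\\ \mu\text{ of level }b}}\sigma\Big(\frac{w_\mu}{\lambda_\mu}-1\Big)^2\Bigg)\Bigg].$$

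Choose $C_1>4$ large enough that $\|\nabla^2B_\nu\|\le1/(4\Lambda)$. Define

$$G(x,w)=h(x)+\tfrac12\|x-q_0\|^2-\sum_{\nu\text{ a switch}}\pi_\nu(w)B_\nu(x),\qquad m(w)=\min_xG(x,w).$$

**The chain.** Put $\varphi(t)=5+2\chi(t/2)$, so that $1\le\varphi\le9$ and $\varphi'=1$ on $[-2,2]$. Set $\psi_0\equiv1$ and

$$\psi_\nu(t)=\sigma(t-3\lambda_\nu),\qquad \omega_\nu(t)=\int_0^t\sigma(|\tau|-1)\big(1-\sigma(\tau-3\lambda_\nu-1)\big)\,d\tau.$$

These functions are nondecreasing, $\omega_\nu$ vanishes on $[-1,1]$, and

$$\varphi'(t)+\omega_\nu'(t)\ge1\qquad\text{for }t<3\lambda_\nu+1.\tag{5}$$

**The locks.** For $\nu=\nu(j)$, define

$$o_j(x)=1-\sigma\Big(\frac{4\|x-y_j\|}{\|r_j\|}-1\Big),\qquad \Theta_\nu(w)=1-\sigma\Big(\sum_{\mu\ge\nu}\sigma(w_\mu-1)^2\Big),$$

and put $\xi_\nu=1-\Theta_\nu(1-o_j)$. For a switch, put $\xi_\nu=1$. Let

$$D(x,w)=\sum_{\nu=1}^N\Big[\xi_\nu\,\psi_{\nu-1}(w_{\nu-1})\,\varphi(w_\nu)+\omega_\nu(w_\nu)\Big],\qquad \Phi=G-m-D.$$

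**Hiding the chain.** Let $W$ be an upper bound on $\|\nabla_w\Phi\|+1$ and on every $3\lambda_\nu+1$. Lemma C.1 shows that we can take $W\le C\ell\sqrt\Lambda$. Put $R=4W^2$ and

$$\rho(z)=2R\,\chi\Big(\frac{\|z\|}{2R}\Big)\frac z{\|z\|},\qquad\rho(0)=0.$$

This map is the identity on the ball of radius $2R$. It satisfies $\|\rho\|\le4R$, and its first and second derivatives have norms at most $1$ and $C/R$.

For a matrix $U$ with orthonormal columns $u_1,\dots,u_N\in\mathbb R^{d'}$, set

$$w=U^\top\rho(z),\qquad F(x,z)=\Phi(x,w)+\tfrac12(\|z\|-R)_+^2,\qquad f_0=F-h.$$

### C.3 Three lemmas

**Lemma C.1 (regularity).** The function $f_0$ is $C$-smooth, and

$$F(0)-\inf F\le\theta^2/100+C\ell\Lambda^{3/2}.$$

Also, $G(\cdot,w)$ is $\frac12$-strongly convex. If $x^*(w)$ denotes its minimizer, then

$$\|\nabla_w(G-m)\|\le C\|x-x^*(w)\|,\qquad \|\nabla_xD\|\le C/\theta,\qquad \|\nabla_w\Phi\|\le C\ell\sqrt\Lambda.\tag{6}$$

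The constants do not depend on $C_2$ or $c_1$.

*Proof.* Consider any sum $S(t)=\sum_\mu\sigma(t_\mu-1)^2$. Its Hessian is diagonal and bounded, and $\|\nabla S\|\le C\sqrt S$. The derivatives of $\sigma(S)$ vanish when $S\ge1$. Thus $\sigma(S)$ has gradient and Hessian bounded by $C$, regardless of the number of terms. In particular,

$$\|\nabla\pi_\nu\|\le C/\lambda_\nu,\qquad\|\nabla^2\pi_\nu\|\le C/\lambda_\nu^2.$$

If $\pi_\nu\ne0$, then $w_\nu>2\lambda_\nu$, which turns off every earlier switch of the same level. So at most one $\pi_\nu$ per level is nonzero. The others vanish together with their derivatives.

Different levels use disjoint coordinates of $w$. Therefore the Hessian of $\sum_\nu\pi_\nu B_\nu$ has:

- an $xx$ block of norm at most $\Lambda\cdot\frac1{4\Lambda}=\frac14$;
- an $xw$ block of norm at most $C\big(\sum_{b<\Lambda}4^b/(\Lambda4^b)\big)^{1/2}\le C$;
- a block-diagonal $ww$ block of norm at most $C\max_bA_b/(\Lambda4^b)\le C$.

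Hence $G$ is $C$-smooth and $\frac12$-strongly convex in $x$, so $x^*$ is $C$-Lipschitz. By the envelope theorem,

$$\nabla m(w)=\nabla_wG(x^*(w),w).$$

Thus $m$ is $C$-smooth, and the first bound in (6) follows. Since $|B_\nu|\le2A_b$, both $\|\nabla_wG\|$ and $\|\nabla m\|$ are at most $C2^\Lambda\sqrt\Lambda$.

If every $\xi_\nu$ is replaced by $1$, then $D$ has a tridiagonal Hessian with bounded entries and a gradient of norm at most $C\sqrt N$. Each lock subtracts the correction

$$\Theta_\nu(1-o_j)\,\psi_{\nu-1}\,\varphi.$$

A nonzero correction requires $w_{\nu-1}>3$ and $w_\mu<2$ for all $\mu\ge\nu$. So at most one correction is nonzero, and the others vanish with their derivatives. Each correction has bounded first and second derivatives, and its $x$-gradient is at most $C/\|r_j\|$.

This proves (6) and shows that $\Phi$ is $C$-smooth. Composition with $\rho$ adds at most $CW/R$ to the smoothness constant. The last term of $F$ is $1$-smooth. Hence $f_0$ is $C$-smooth.

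Finally, $G\ge m$ and $D\le C\sum_\nu\lambda_\nu$. By (4), $F\ge-C\ell\Lambda^{3/2}$. At the origin $D\ge0$, and strong convexity gives

$$F(0)\le G(0,0)-m(0)\le\|\nabla h(0)-v_0\|^2\le\theta^2/100.\qquad∎$$

**Lemma C.2 (no early stationary points).** For suitable absolute constants $c_1$ and $C_2$, the inequality $\|\nabla F(x,z)\|\le c_1$ implies that every link is finished.

*Proof.* By strong convexity and (6),

$$\|x-x^*(w)\|\le2\|\nabla_xG\|\le2c_1+C/C_2.$$

Choose $c_1$ and $C_2$ so that

$$\|x-x^*(w)\|\le\tfrac14,\qquad\|\nabla_w(G-m)\|\le\tfrac14.\tag{7}$$

Suppose some link is unfinished, and let $\mu$ be the first one. We claim that $\xi_\mu=1$ and $\nabla\xi_\mu=0$ at $(x,w)$. This is immediate if $\mu$ is a switch or $\Theta_\mu(w)=0$.

In the remaining case, $\mu=\nu(j)$ and $\Theta_\mu(w)>0$. All earlier links are finished, and all later coordinates are below $2$. Consequently $\pi_\nu=1$ for the switches $(b,a_b(j))$, and $\pi_\nu=0$ for the others.

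For $i=a_b(j)$, equations (2) and (3) give

$$|\langle c_{b,i},x_j-x_i\rangle|\le4^{b+1}<A_b.$$

So every active $B_\nu$ is affine near $x_j$. Using (3) again,

$$\nabla_xG(x_j,w)=\nabla h(x_j)+x_j-q_j=0.$$

Therefore $x^*(w)=x_j$. By (2) and (7),

$$\|x-y_j\|\le\tfrac14+\|r_j\|/6<\|r_j\|/4.$$

Thus $o_j=1$ near $x$, which proves the claim.

For a lock $\nu<\mu$, the function $\Theta_\nu$ vanishes near $w$. For $\nu>\mu$, the factor $\xi_\nu\ge0$ does not depend on $w_\mu$. Since $\psi_{\mu-1}=1$, $\psi_\mu'\ge0$ and $\varphi>0$, equation (5) gives $\partial_{w_\mu}D\ge1$. Hence $\partial_{w_\mu}\Phi\le-3/4$ by (7).

We also have

$$(\|z\|-R)_+\le\|\nabla_zF\|+\|\nabla_w\Phi\|\le W<R.$$

So $\rho$ is the identity near $z$. Since $w_\mu\le W$,

$$\langle u_\mu,\nabla_zF\rangle\le-\frac34+\frac{W^2}R=-\frac12.$$

This contradicts $\|\nabla F\|\le c_1$. ∎

For an orthogonal matrix $O$, the *rotated problem* has server term $f_0(O^\top x,z)$ and worker loss $h(O^\top x)$. Lemmas C.1 and C.2 apply to it. Let

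$$\mathcal B_j=\{x:\|x-Oy_j\|\le\|r_j\|/2\}.$$

**Lemma C.3 (a closed lock reveals nothing).** For each $j$ there is a function $f_0^{[j]}$ that depends on $(O,U)$ only through $O|_{V_j}$ and the columns $u_\mu$ with $\mu<\nu(j)$. It agrees with the rotated server term near every point satisfying

$$x\notin\mathcal B_j,\qquad |w_\mu|<1\quad\text{for all }\mu\ge\nu(j).$$

*Proof.* Near such a point, $\xi_{\nu(j)}=0$. For $\mu\ge\nu(j)$, the functions $\psi_\mu$ and $\omega_\mu$ vanish, as does $\pi_\mu$ for a switch. These coordinates also contribute nothing to any earlier $\pi_\nu$ or $\Theta_\nu$.

We may therefore delete these links and set their coordinates to zero in $m$. Let $f_0^{[j]}$ be the resulting function.

The function $m$ and the scalars $\langle c_{b,i},x_i\rangle$ do not depend on $O$. The only rotated vectors left in the formula are $Oq_0$, the vectors $Oc_{b,i}$ with $i\le j$, and the vectors $Oy_i$ with $1\le i<j$. All are determined by $O|_{V_j}$. ∎

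### C.4 Completing the proof

**Scaling.** Return to the units of Theorem 5.4, with $\ell=c_0\Delta/(\varepsilon\log^{3/2}T)$. Put $\kappa=\kappa_h(\theta,\ell)$, and assume $\kappa\ge1$. Keep the first

$$k=\min\{\kappa,\lfloor d/4\rfloor\}\ge\kappa/5$$

steps of a largest witness.

Let $K=20c_0L$ and $a=\varepsilon/c_1$. Measure lengths in units of $a/K$, gradients in units of $a$, and values in units of $a^2/K$. Then $h$ becomes $\frac1{20}$-smooth and the target accuracy becomes $c_1$. Taking $C_0=C_2/c_1$ makes the witness threshold at least $C_2$. For small $c_0$, the rescaled length $\ell K/a$ is at most $T$, so $\Lambda\le C\log T$.

Apply the construction and scale back. The server term is $CK$-smooth, and the initial gap is at most

$$\frac{\theta^2}{100K}+Ca\ell\Lambda^{3/2}\le Cc_0\Delta.$$

For sufficiently small $c_0$, Assumption 5.1 holds for every $O$ and $U$. We use the rescaled units for the rest of the proof.

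Draw $O$ and $U$ independently and uniformly. We use the spherical cap bound (Ball, 1997): if $u$ is uniform on the unit sphere of $\mathbb R^s$ and $\|e\|=1$, then

$$\Pr(\langle u,e\rangle\ge t)\le e^{-st^2/2}\qquad(t\ge0).\tag{8}$$

Fix a successful protocol with budget $B$. We may define it on all possible answers, stopping it before it exceeds either budget.

**Every lock must be opened.** Let $\mathcal R_j$ be its run with the true workers and the oracle $f_0^{[j]}$. Use the same random seed in all runs.

Condition on $O$, the seed, and the columns $u_\mu$ with $\mu<\nu(j)$. This fixes $\mathcal R_j$. Each remaining column is uniform on the unit sphere of a subspace of dimension at least $d'-N$. Since $\|\rho\|\le4R$, equation (8) and a union bound show the following. Except with probability

$$2kNM\exp\Big(-\frac{d'-N}{32R^2}\Big),$$

for every $j$, every query of $\mathcal R_j$ has $|w_\mu|<1$ for all $\mu\ge\nu(j)$. Choose $d'\le\operatorname{poly}(T)\log(2M)$ so that the exceptional probability is at most $1/10$.

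Outside this exceptional event, Lemma C.3 shows that the true run agrees with $\mathcal R_j$ up to and including the choice of its first query with $x\in\mathcal B_j$. If there is no such query, the two runs agree entirely. The output then has $w_N<1$, so it is not stationary by Lemma C.2.

For a string $\beta\in\{0,1\}^B$, run the server with oracle $f_0^{[j]}$ and answer its bit requests from $\beta$. Let $\mathcal E_j(\beta)$ be the event that this run makes a query with $x\in\mathcal B_j$. Taking $\beta$ to be the bits of the true run, padded with zeros, gives

$$\frac12-\frac1{10}\le\sum_{\beta\in\{0,1\}^B}\Pr\Big(\bigcap_{j=1}^k\mathcal E_j(\beta)\Big).\tag{9}$$

**A fixed string rarely opens a lock.** Fix $\beta$, and condition on the seed, $U$, and $O|_{V_j}$. This determines all queries of the run defining $\mathcal E_j(\beta)$. It also determines the events $\mathcal E_i(\beta)$ for $i<j$.

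The vector $Or_j/\|r_j\|$ is still uniform on the unit sphere of $(OV_j)^\perp$. This subspace has dimension at least $d-2k\ge d/2$.

Since $y_j=p_j-r_j$ and $p_j\in V_j$, a query $x$ can lie in $\mathcal B_j$ only if $Or_j$ makes an angle of at most $30^\circ$ with the projection of $-x$ onto this subspace. By (8), that has probability at most $e^{-3d/16}$. Therefore the conditional probability of $\mathcal E_j(\beta)$ is at most

$$Me^{-3d/16}\le e^{-d/8}.$$

Multiplying over $j$ in (9) yields

$$\frac25\le2^Be^{-kd/8}.$$

Since $kd\ge16$, it follows that $B\ge kd/12\ge\kappa d/60$. ∎
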